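\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\VCTD}{\textnormal{\itshape VrFLCTD}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\Se}{\widetilde{\bm{\Sigma}}_{\bm{e}}}
\def\EB{{\mathbb E}}
\def\RB{{\mathbb R}}
\def\bA{{\bm A}}\def\bB{{\bm B}}\def\bC{{\bm C}}\def\bF{{\bm F}}
\def\bG{{\bm G}}\def\bI{{\bm I}}\def\bJ{{\bm J}}\def\bU{{\bm U}}
\def\bX{{\bm X}}\def\bY{{\bm Y}}
\def\bb{{\bm b}}\def\bc{{\bm c}}\def\be{{\bm e}}\def\bg{{\bm g}}
\def\bh{{\bm h}}\def\bu{{\bm u}}\def\bv{{\bm v}}\def\bz{{\bm z}}
\def\bphi{{\bm\phi}}\def\btheta{{\bm\theta}}
\def\gL{{\mathcal L}}\def\gW{{\mathcal W}}\def\gO{{\mathcal O}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
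\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}
\title{A Short Analysis of Variance-Reduced Distributional Temporal Difference Learning with Linear Function Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short, self-contained proof of the main theorem of Jin, Peng, Yang and Zhang on variance-reduced distributional temporal difference (TD) learning with linear function approximation.
Their theorem bounds the sample complexity in the generative model setting at the instance-optimal rate, uniformly in the support size $K$.
The existing proof imports a convergence analysis of operator extrapolation and several estimates on the linear-categorical Bellman equation.
We avoid the former by showing that the distributional TD operator is cocoercive, with a constant free of $K$ and of the discount factor.
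We derive the latter by writing the entries of the categorical Bellman matrix as lengths of intersections of intervals.
The argument also removes the assumption $K\geq(1-\gamma)^{-1}$, and shows that the same guarantee holds when the extrapolation step is deleted from the algorithm.

\noindent\textbf{Keywords:} distributional policy evaluation, temporal difference learning, variance reduction, cocoercivity, sample complexity
\end{abstract}

\section{Introduction}
The goal of distributional policy evaluation \cite{BDM17,BDR23} is to learn the law of the discounted return of a fixed policy from sampled transitions.
For tabular models, learning this law in the $1$-Wasserstein distance takes essentially no more samples than learning its mean \cite{Row24,PZZ24}.
Peng et al.~\cite{PJZZ25} carried the comparison over to linear function approximation, with a bound that has the desired order once the target accuracy is small enough.
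Jin et al.~\cite{JPYZ25} removed this sample size barrier by means of an algorithm, {\VCTD}, which combines variance reduction with operator extrapolation.
Their main result \cite[Theorem~3]{JPYZ25} bounds its error in the generative model setting by a geometrically decaying term plus a constant multiple of the local minimax rate.

The difficult part of that theorem is that the step size $\alpha$ may be an absolute constant, however close the discount factor $\gamma$ is to $1$.
Let $\bA$ be the random TD matrix, $\bar\bA$ its mean, and $\norm{\cdot}_\bJ$ the norm in which the error $\bu$ is measured.
A step of mean TD dynamics lowers $\norm{\bu}^2$ by $2\alpha\inner{\bu}{\bar\bA\bu}$ and raises it by $\alpha^2\norm{\bar\bA\bu}^2$.
If the two terms are estimated separately, by strong monotonicity and by Lipschitz continuity, the first is seen to dominate only for $\alpha\lesssim1-\gamma$.
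Following Li, Lan and Pananjady \cite{LLP23}, the existing proof therefore uses extrapolation to cancel the second term.
This requires tracking differences of successive iterates, differences of successive noise terms, and the boundary terms that they leave.

In this work, we estimate the two terms together. We show that
\begin{equation}\label{eq:key}
\EB\norm{\bA\bu}^2+(1-\gamma)\norm{\bu}_\bJ^2\leq2\inner{\bu}{\bar\bA\bu}\qquad\text{for all }\bu .
\end{equation}
Thus the first-order decrease pays for the second-order term directly, including the sampling noise at the current iterate, and no cancellation has to be arranged.
Inequalities of this kind are known for scalar TD learning \cite{Oll18,LO21,MOP24}.
The distributional version follows from expanding one square.

\subsection{Contributions}
\begin{itemize}
\item We prove \cite[Theorem~3]{JPYZ25} in full, for the same algorithm and every parameter choice allowed there. This includes the error bound, both sample complexity bounds, and the consequence in the $1$-Wasserstein distance. The proof rests on three short lemmas, and its only outside tools are the inequalities of Cauchy--Schwarz, Jensen, Minkowski and Young.
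\item With no additional work, the result holds for every $K\geq1$ and every extrapolation weight $\lambda\in[0,1]$, and the constant in the stochastic term drops from $15$ to $9$.
\end{itemize}

\subsection{Organization}
Section~\ref{sec:background} fixes the setting and reviews earlier work.
Section~\ref{sec:system} defines the linear system to be solved.
Section~\ref{sec:main} states the algorithm and its guarantees, and Section~\ref{sec:conclusion} concludes.
The complete proofs are in Appendices~\ref{app:lemmas} and~\ref{app:proof}.

\section{Backgrounds}\label{sec:background}
In this section, we describe the model, keeping the symbols of \cite{JPYZ25} for ease of comparison.

\subsection{Notation}
We write $\norm{\cdot}$ for the Euclidean and spectral norms, $\norm{\bu}_\bB^2=\bu^\top\bB\bu$ for a positive definite $\bB$, and $\otimes$ for the Kronecker product.
The length of an interval $E$ is $|E|$.
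Coordinates of $\RB^K$ are indexed by $0,\ldots,K-1$, and $\bm1_K$ is the vector of ones.
The symbols $\lesssim$ and $\gO$ hide absolute constants, while $\widetilde\gO$ also hides logarithmic factors.

\subsection{Preliminaries}
\paragraph{Observation Model}
Fix a Markov decision process with discount factor $\gamma\in(0,1)$ and a policy $\pi$ with stationary state distribution $\mu_\pi$.
The generative model supplies independent copies of a transition $(s,r,s')$.
Here $s\sim\mu_\pi$, and the reward $r\in[0,1]$ and next state $s'$ result from following $\pi$ for one step.
By stationarity, $s'\sim\mu_\pi$ as well.

\paragraph{Linear-Categorical Parameterization}
Each state has a feature vector $\bphi(s)\in\RB^d$ with $\norm{\bphi(s)}\leq1$.
The matrix $\bm\Sigma_\bphi=\EB[\bphi(s)\bphi(s)^\top]$ has smallest eigenvalue $\lmin\in(0,1]$.
For an integer $K\geq1$, put
\[
\iota_K=\frac1{K(1-\gamma)},\qquad x_k=k\iota_K\quad(0\leq k\leq K),\qquad
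\bJ=\bI_K\otimes\bm\Sigma_\bphi,\qquad
\norm{\bu}_{V_1}=\frac{\norm{\bu}_\bJ}{\sqrt K(1-\gamma)} .
\]
A parameter $\btheta\in\RB^{dK}$ consists of blocks $\btheta(0),\ldots,\btheta(K-1)\in\RB^d$.
It assigns to the state $s$ the signed measure $\eta_\btheta(s)$ of total mass one on $\{x_0,\ldots,x_K\}$ whose cumulative distribution function (CDF) equals $\bphi(s)^\top\btheta(k)+\frac{k+1}{K+1}$ on $[x_k,x_{k+1})$.
The Cram\'er distance $\ell_2$ and the $1$-Wasserstein distance $W_1$ are the $L^2$ and $L^1$ distances between CDFs.

\subsection{Related Works}
\paragraph{Distributional Temporal Difference Learning}
Rowland et al.~\cite{Row18} proved that the categorical Bellman operator contracts the Cram\'er distance by the factor $\sqrt\gamma$, and its matrix in CDF coordinates is used in \cite{Row24}.
The matrix bound in our Lemma~\ref{lem:overlap} is this known contraction, which we reprove directly.
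The linear system studied here is due to \cite{PJZZ25}.
For recent results on tabular categorical TD learning, see \cite{KH26}.

\paragraph{Variance Reduction and Gradient Splitting}
The epoch structure of {\VCTD} goes back to SVRG \cite{JZ13}.
So does the way we split an update into a part at the current iterate and a part at the anchor.
Comparing an epoch with the root of a recentered equation is the approach of \cite{Kha21,LLP23,JPYZ25}, and we keep it.
For scalar TD learning, Ollivier \cite{Oll18} and Liu and Olshevsky \cite{LO21} related the mean update to the sum of a weighted squared norm and a Dirichlet form.
This is the idea behind Equation~\eqref{eq:key}.
The closest use of it is by Mustafin, Olshevsky and Paschalidis \cite{MOP24}, who analyze scalar TD-SVRG with an absolute step size and no extrapolation.
Their main bounds concern the quadratic form of the mean TD matrix, and are not stated in terms of the local minimax risk.
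Step sizes of constant order for plain TD learning are studied in \cite{LS18,KB26}.

\paragraph{Operator Extrapolation}
The inner update of {\VCTD} is the method of Kotsalis, Lan and Li \cite{KLL22}.
The shifted iterate in our Lemma~\ref{lem:inner} is the standard change of variables linking such updates to Popov's method \cite{Pop80}; see \cite{HIMM19}.

\paragraph{Comparison with the Existing Proof}
Table~\ref{tab:compare} lists the ingredients of the two proofs.
The main saving is in the inner loop.
There we never estimate a difference of successive iterates or noise terms, and we need no lower bound on the batch size to absorb the noise into the drift.

\begin{table}[ht]
\centering
\caption{Ingredients of the two proofs}\label{tab:compare}
\begin{tabular}{|p{2.9cm}|p{6.5cm}|p{5.2cm}|}
\hline
Step & Jin et al.~\cite{JPYZ25} & This work\\
\hline
Categorical bounds & Lemmas 5.2 and G.3 of \cite{PJZZ25} & Interval lengths (Lemma~\ref{lem:overlap})\\
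\hline
Operator bounds & Equations 28, 29 and 33 of \cite{PJZZ25} & Second moments of two random vectors (Lemma~\ref{lem:operator})\\
\hline
Inner loop & Equations 67, 68 and 70 of \cite{LLP23}, three remainder terms, and absorption of the noise & One telescoping identity together with Equation~\eqref{eq:key} (Lemma~\ref{lem:inner})\\
\hline
Outer loop & Recentered equation & Recentered equation\\
\hline
\end{tabular}
\end{table}

\section{Linear-Categorical Temporal Difference Learning}\label{sec:system}
In this section, we define the target parameter and the losses.
Let $\bC\in\RB^{K\times K}$ have ones on and below the diagonal and zeros above it.
For $0\leq j\leq K$, let $\bg_j(r)\in\RB^K$ have $k$-th entry $(1-|r+\gamma x_j-x_k|/\iota_K)_+$.
Let $\tilde\bG(r)$ be the matrix with columns $\bg_j(r)-\bg_K(r)$, $0\leq j<K$, and set
\[
\bY(r)=\bC\tilde\bG(r)\bC^{-1},\qquad
\bc(r)=\frac1{K+1}\,\bC\Big(\sum_{j=0}^K\bg_j(r)-\bm1_K\Big).
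\]
A transition $(s,r,s')$ determines the TD operator $\bh(\btheta)=\bA\btheta-\bb$, where
\[
\bA=\bI_K\otimes\big(\bphi(s)\bphi(s)^\top\big)-\bY(r)\otimes\big(\bphi(s)\bphi(s')^\top\big),\qquad
\bb=\bc(r)\otimes\bphi(s).
\]
Write $\bar\bA=\EB\bA$ and $\bar\bb=\EB\bb$.
Lemma~\ref{lem:operator} shows that $\bar\bA$ is invertible.
The target is $\btheta^\star=\bar\bA^{-1}\bar\bb$, which parameterizes the solution of the projected distributional Bellman equation (Remark~\ref{rem:bellman}).

The losses are given by $\gL(\btheta)^2=\EB_{s\sim\mu_\pi}\ell_2^2(\eta_\btheta(s),\eta_{\btheta^\star}(s))$ and $\gW(\btheta)^2=\EB_{s\sim\mu_\pi}W_1^2(\eta_\btheta(s),\eta_{\btheta^\star}(s))$.
The CDFs are constant on $K$ cells of length $\iota_K$ and agree elsewhere.
Integrating, and using Cauchy--Schwarz for $W_1$, we get
\begin{equation}\label{eq:loss}
\gL(\btheta)^2=\iota_K\norm{\btheta-\btheta^\star}_\bJ^2,\qquad
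\gW(\btheta)^2\leq\gL(\btheta)^2/(1-\gamma).
\end{equation}

Two quantities measure the noise.
The first comes from the centered vector $\be=\bA\btheta^\star-\bb$:
\[
\Se=\bJ^{1/2}\bar\bA^{-1}\,\EB[\be\be^\top]\,\bar\bA^{-\top}\bJ^{1/2},
\qquad\text{so that}\qquad
\tr(\Se)=\EB\norm{\bar\bA^{-1}\be}_\bJ^2 .
\]
The second is any constant $\varsigma\geq0$ such that
\begin{equation}\label{eq:varsigma}
\EB\norm{(\bA-\bar\bA)\bu}^2\leq\varsigma^2\norm{\bu}_\bJ^2\qquad\text{for all }\bu\in\RB^{dK}.
\end{equation}
The value $\varsigma^2=2(1+\gamma)$ used in \cite{JPYZ25} is always admissible by Lemma~\ref{lem:operator}, since $(1+\sqrt\gamma)^2\leq2(1+\gamma)$.

\section{Variance-Reduced Linear-Categorical TD Learning}\label{sec:main}
Algorithm~\ref{alg:main} is {\VCTD} with the extrapolation weight $\lambda$ left free.
The algorithm of \cite{JPYZ25} is the case $\lambda=1$.

\begin{algorithm}[ht]
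\caption{{\VCTD} with extrapolation weight $\lambda$}\label{alg:main}
\begin{algorithmic}[1]
\State Input: $\widehat\btheta_0=\btheta_0$, step size $\alpha$, weight $\lambda$, positive integers $N,T,m,l_1,\ldots,l_N$.
\For{$n=1,\ldots,N$}
\State Put $\btheta_1=\widetilde\btheta=\widehat\btheta_{n-1}$. Let $\widehat\bh$ be the average of $\bh$ over $l_n$ fresh samples.
\For{$t=1,\ldots,T$}
\State Let $\bar\bh_t$ be the average of $\bh$ over $m$ fresh samples.
\State Put $\bF_t=\bar\bh_t(\btheta_t)-\bar\bh_t(\widetilde\btheta)+\widehat\bh(\widetilde\btheta)$, with the convention $\bF_0=\bF_1$.
\State Put $\btheta_{t+1}=\btheta_t-\alpha\big(\bF_t+\lambda(\bF_t-\bF_{t-1})\big)$.
\EndFor
\State Put $\widehat\btheta_n=\frac1T\sum_{t=2}^{T+1}\btheta_t$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $K,N,M$ be positive integers, let $\lambda\in[0,1]$, and let $0<\alpha\leq\frac1{4(1+\sqrt\gamma)}$.
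Suppose that, for $1\leq n\leq N$,
\begin{equation}\label{eq:params}
T\geq\frac{80}{\lmin(1-\gamma)\alpha},\qquad
m\geq\frac{480\alpha\varsigma^2}{1-\gamma},\qquad
l_n\geq\max\Big\{\frac{18\varsigma^2}{\lmin(1-\sqrt\gamma)^2},\ \Big(\frac34\Big)^{N-n}M\Big\}.
\end{equation}
Then, in the generative model setting, Algorithm~\ref{alg:main} satisfies
\begin{equation}\label{eq:error}
\EB\norm{\widehat\btheta_N-\btheta^\star}_\bJ^2\leq\frac1{2^N}\norm{\btheta_0-\btheta^\star}_\bJ^2+\frac9M\tr(\Se).
\end{equation}
For every $\varepsilon>0$, the parameters can be chosen so that $\EB[\gL(\widehat\btheta_N)^2]\leq\varepsilon^2$ and the number of samples $\sum_{n=1}^N(l_n+Tm)$ is
\begin{equation}\label{eq:samples}
\gO\left(\frac{\iota_K\tr(\Se)}{\varepsilon^2}
+\Big(\frac1{\lmin(1-\gamma)}+\frac{\varsigma^2}{\lmin(1-\gamma)^2}\Big)
\log\Big(2+\frac{\iota_K\norm{\btheta_0-\btheta^\star}_\bJ^2}{\varepsilon^2}\Big)\right).
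\end{equation}
Moreover, the numerator of the first term obeys
\begin{equation}\label{eq:trace}
\iota_K\tr(\Se)\leq\frac{4\,(2\norm{\btheta^\star}_{V_1}+1)^2}{(1-\gamma)\lmin}.
\end{equation}
\end{theorem}

We prove the theorem in Appendix~\ref{app:proof}.
Let us check that it contains \cite[Theorem~3]{JPYZ25}.
That theorem assumes $\lambda=1$ and $K\geq(1-\gamma)^{-1}$, and its conditions on $T$ and $m$ have the smaller number $1-\sqrt\gamma$ in place of $1-\gamma$.
Its hypotheses therefore imply ours.
Its error bound is Equation~\eqref{eq:error} with $15$ in place of $9$.
Its two sample complexity bounds are Equation~\eqref{eq:samples} before and after substituting Equation~\eqref{eq:trace}; the $2$ in our logarithm only records that at least one epoch is run.

In \cite{JPYZ25}, extrapolation is credited with the deterministic term $\lmin^{-1}(1-\gamma)^{-1}$ of Equation~\eqref{eq:samples}.
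The case $\lambda=0$ shows that mini-batch variance-reduced TD learning already attains this term.
We also recover the $1$-Wasserstein bound \cite[Proposition~4]{JPYZ25}, now for all $K$.

\begin{proposition}[$1$-Wasserstein Sample Complexity]\label{prop:w1}
For every $K\geq1$, $\lambda\in[0,1]$ and $\varepsilon\in(0,1]$, Algorithm~\ref{alg:main} with suitable parameters achieves $\EB[\gW(\widehat\btheta_N)^2]\leq\varepsilon^2$ with a number of samples that is
\[
\widetilde\gO\Big(\varepsilon^{-2}(1-\gamma)^{-2}\lmin^{-1}\big(\norm{\btheta^\star}_{V_1}^2+1\big)\Big).
\]
\end{proposition}

\section{Concluding Remarks}\label{sec:conclusion}
We have derived the guarantee for {\VCTD} in the generative model setting from the cocoercivity inequality~\eqref{eq:key}.
The categorical parameterization enters the convergence proof only through $\norm{\bY(r)}\leq\sqrt\gamma$, and the trace bound needs in addition only a bound on $\bc(r)$.
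The asymptotic lower bound and the Markovian extension in \cite{JPYZ25} are separate results, which we have neither used nor reproved.
It would be interesting to know whether Equation~\eqref{eq:key} shortens the Markovian analysis to the same extent.

\appendix

\section{Technical Lemmas}\label{app:lemmas}
The first lemma contains everything we need about the categorical parameterization.

\begin{lemma}\label{lem:overlap}
For all $K\geq1$ and $r\in[0,1]$, we have $\norm{\bY(r)}\leq\sqrt\gamma$ and $\norm{\bc(r)}\leq\sqrt K(1-\gamma)$.
\end{lemma}
\begin{proof}
We suppress the argument $r$. For $0\leq j\leq K$ and $0\leq k<K$, put
\[
y_j=\frac{r+\gamma x_j}{\iota_K}=(1-\gamma)Kr+\gamma j\in[0,K],\qquad
E_k=[k,k+1],\qquad \chi_k(y)=\big|E_k\cap[y,\infty)\big| .
\]
For $y\geq0$ we have $\sum_{i=0}^k(1-|y-i|)_+=\chi_k(y)$, because both sides equal $1$ on $[0,k]$, $k+1-y$ on $E_k$, and $0$ afterwards.
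Hence $(\bC\bg_j)_k=\chi_k(y_j)$.
Right multiplication by $\bC^{-1}$ subtracts from each column the next one and leaves the last column unchanged.
So $\tilde\bG\bC^{-1}$ has columns $\bg_j-\bg_{j+1}$, and
\[
Y_{kj}=\chi_k(y_j)-\chi_k(y_{j+1})=\big|E_k\cap[y_j,y_{j+1}]\big| .
\]
These entries are nonnegative, every row sums to at most $1$, and every column sums to $\gamma$.
By Cauchy--Schwarz,
\[
\norm{\bY\bv}^2\leq\sum_k\Big(\sum_jY_{kj}\Big)\Big(\sum_jY_{kj}v_j^2\Big)\leq\gamma\norm{\bv}^2 .
\]

Next, $(\bC\bm1_K)_k=k+1=\sum_{j=0}^K\chi_k(j)$, so $(K+1)c_k=\sum_{j=0}^K(\chi_k(y_j)-\chi_k(j))$.
We have $|y_j-j|=(1-\gamma)|Kr-j|\leq w:=(1-\gamma)K$.
The $j$-th summand therefore lies between $-|E_k\cap[j,j+w]|$ and $|E_k\cap[j-w,j]|$.
Each of these two lengths sums to $w$ over $j\in\mathbb Z$, since the translates $E_k-j$ tile the line.
Thus $|c_k|\leq w/(K+1)\leq1-\gamma$.
\end{proof}

\begin{lemma}\label{lem:operator}
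For every $\bu\in\RB^{dK}$, Equation~\eqref{eq:key} holds, and
\begin{align}
\norm{\bar\bA\bu}^2\leq\EB\norm{\bA\bu}^2&\leq(1+\sqrt\gamma)^2\norm{\bu}_\bJ^2,\label{eq:upper}\\
\norm{\bar\bA\bu}^2&\geq\lmin(1-\sqrt\gamma)^2\norm{\bu}_\bJ^2.\label{eq:lower}
\end{align}
\end{lemma}
\begin{proof}
Let $\bU\in\RB^{d\times K}$ have the blocks of $\bu$ as its columns.
Put $\bX=\bU^\top\bphi(s)$ and $\bX'=\bY(r)\bU^\top\bphi(s')$, so that $\bA\bu=(\bX-\bX')\otimes\bphi(s)$.
Then
\[
\norm{\bA\bu}\leq\norm{\bX-\bX'},\qquad
\inner{\bu}{\bA\bu}=\inner{\bX}{\bX-\bX'},\qquad
\EB\norm{\bX}^2=\norm{\bu}_\bJ^2,\qquad
\EB\norm{\bX'}^2\leq\gamma\norm{\bu}_\bJ^2,
\]
where the last relation uses Lemma~\ref{lem:overlap} and $s'\sim\mu_\pi$.
Equation~\eqref{eq:key} follows by taking expectations in
\[
\norm{\bX-\bX'}^2+\norm{\bX}^2-\norm{\bX'}^2=2\inner{\bX}{\bX-\bX'} .
\]
The inequalities of Jensen and Minkowski give Equation~\eqref{eq:upper}.
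Two applications of Cauchy--Schwarz give
$(1-\sqrt\gamma)\norm{\bu}_\bJ^2\leq\inner{\bu}{\bar\bA\bu}\leq\lmin^{-1/2}\norm{\bu}_\bJ\norm{\bar\bA\bu}$, which proves Equation~\eqref{eq:lower}.
\end{proof}

\begin{remark}\label{rem:bellman}
The formula for $Y_{kj}$ also recovers the interpretation of $\btheta^\star$ given in \cite{PJZZ25}, although the proofs below do not use it.
If $\eta_\btheta(s')$ has masses $p_j$, then the CDF of its image under $x\mapsto r+\gamma x$ has average $\sum_jp_j\chi_k(y_j)$ on $[x_k,x_{k+1})$.
Summation by parts turns this into $\frac{k+1}{K+1}+c_k+\sum_jY_{kj}\bphi(s')^\top\btheta(j)$.
So the $k$-th block of $\bA\btheta-\bb$ is $\bphi(s)$ times the average of the sampled Bellman residual on that cell.
Hence $\bar\bA\btheta=\bar\bb$ says that the Bellman residual is orthogonal to all directions of the model in the $\mu_\pi$-weighted Cram\'er inner product, which is the projected Bellman equation.
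\end{remark}

\section{Proof for VrFLCTD}\label{app:proof}
Throughout this appendix, the hypotheses of Theorem~\ref{thm:main} are in force.
All expectations are finite because $\bA$ and $\bb$ are bounded.

\subsection{Analysis of One Epoch}
Fix an epoch $n$, and let
\[
\underline\btheta=\widetilde\btheta-\bar\bA^{-1}\widehat\bh(\widetilde\btheta)
\]
be the root of the recentered equation $\bar\bA(\btheta-\widetilde\btheta)+\widehat\bh(\widetilde\btheta)=\bm0$.
The inner loop contracts towards this point.

\begin{lemma}\label{lem:inner}
We have $\EB\norm{\widehat\btheta_n-\underline\btheta}_\bJ^2\leq\frac1{25}\,\EB\norm{\widetilde\btheta-\underline\btheta}_\bJ^2$.
\end{lemma}
\begin{proof}
It suffices to argue conditionally on the samples drawn before the inner loop, so that $\widetilde\btheta$ and $\underline\btheta$ are fixed.
For the analysis only, run the loop for one more step $t=T+1$ on an independent batch. This does not change $\widehat\btheta_n$.

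Let $\bu_t=\btheta_t-\underline\btheta$, let $\bB_t$ be the average of $\bA$ over the $t$-th batch, and let $\EB_t$ denote expectation over that batch given the past.
Since $\widehat\bh(\widetilde\btheta)=\bar\bA\bu_1$, we have
\[
\bF_t=\bB_t\bu_t-(\bB_t-\bar\bA)\bu_1 .
\]
Young's inequality $\norm{\bv+\bv'}^2\leq\frac43\norm{\bv}^2+4\norm{\bv'}^2$, independence within the batch, and Equation~\eqref{eq:varsigma} give
\begin{equation}\label{eq:moments}
\EB_t\bF_t=\bar\bA\bu_t,\qquad
\EB_t\norm{\bF_t}^2\leq\frac43\,\EB_t\norm{\bB_t\bu_t}^2+\frac{4\varsigma^2}m\norm{\bu_1}_\bJ^2 .
\end{equation}

In terms of $\bz_t=\bu_t+\lambda\alpha\bF_{t-1}$, the update reads $\bz_{t+1}=\bz_t-\alpha\bF_t$.
Put $\Psi_t=\norm{\bz_t}^2+\lambda\alpha^2\norm{\bF_{t-1}}^2\geq0$.
Expanding the squares yields the identity
\[
\Psi_{t+1}-\Psi_t=-2\alpha\inner{\bu_t}{\bF_t}+(1+2\lambda)\alpha^2\norm{\bF_t}^2-\lambda\alpha^2\norm{\bF_t+\bF_{t-1}}^2 .
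\]
Discard the last term and apply Equation~\eqref{eq:moments}. As $1+2\lambda\leq3$ and $4\alpha^2\leq\alpha$, we obtain
\begin{align}
\EB_t\Psi_{t+1}-\Psi_t
&\leq-\alpha\Big(2\inner{\bu_t}{\bar\bA\bu_t}-\EB_t\norm{\bB_t\bu_t}^2\Big)+\frac{12\alpha^2\varsigma^2}m\norm{\bu_1}_\bJ^2\notag\\
&\leq-\alpha(1-\gamma)\norm{\bu_t}_\bJ^2+\frac{12\alpha^2\varsigma^2}m\norm{\bu_1}_\bJ^2 .\label{eq:drift}
\end{align}
The second step is Equation~\eqref{eq:key}, which remains true for the average $\bB_t$ by convexity of $\norm{\cdot}^2$.

At the start of the loop, $\bF_0=\bF_1=\bar\bA\bu_1$, so $\bz_2=\bu_1-(1-\lambda)\alpha\bar\bA\bu_1$.
Using $\inner{\bu_1}{\bar\bA\bu_1}\geq0$ and $(1-\lambda)^2+\lambda\leq1$, and then Equation~\eqref{eq:upper}, we get
\[
\Psi_2\leq\norm{\bu_1}^2+\alpha^2\norm{\bar\bA\bu_1}^2\leq\Big(\frac1{\lmin}+\frac1{16}\Big)\norm{\bu_1}_\bJ^2\leq\frac{17}{16\lmin}\norm{\bu_1}_\bJ^2 .
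\]
Now sum Equation~\eqref{eq:drift} over $t=2,\ldots,T+1$ and take expectations. By Jensen's inequality,
\[
\EB\norm{\widehat\btheta_n-\underline\btheta}_\bJ^2
\leq\frac1T\sum_{t=2}^{T+1}\EB\norm{\bu_t}_\bJ^2
\leq\Big(\frac{17}{16\lmin(1-\gamma)\alpha T}+\frac{12\alpha\varsigma^2}{(1-\gamma)m}\Big)\norm{\bu_1}_\bJ^2 .
\]
By Equation~\eqref{eq:params}, the factor in parentheses is at most $\frac{17}{1280}+\frac1{40}<\frac1{25}$.
\end{proof}

\subsection{Proof of the Convergence Results}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Error bound.}
Put $D_n^2=\EB\norm{\widehat\btheta_n-\btheta^\star}_\bJ^2$ and $\sigma_n^2=\tr(\Se)/l_n$.
In epoch $n$, let $\widehat\bA$ and $\widehat\be$ be the averages of $\bA$ and $\be$ over the $l_n$ samples that define $\widehat\bh$.
Then $\widehat\bh(\widetilde\btheta)=\widehat\bA(\widetilde\btheta-\btheta^\star)+\widehat\be$, and therefore
\[
\btheta^\star-\underline\btheta=\bar\bA^{-1}\widehat\be+\bar\bA^{-1}(\widehat\bA-\bar\bA)(\widetilde\btheta-\btheta^\star).
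\]
Given $\widetilde\btheta$, each term on the right is an average of $l_n$ independent centered vectors.
The mean squared $\bJ$-norm of the first is $\sigma_n^2$.
By Equations~\eqref{eq:lower}, \eqref{eq:varsigma} and~\eqref{eq:params}, that of the second is at most
\[
\frac{\varsigma^2D_{n-1}^2}{\lmin(1-\sqrt\gamma)^2\,l_n}\leq\frac{D_{n-1}^2}{18}.
\]
Hence $\delta_n:=(\EB\norm{\underline\btheta-\btheta^\star}_\bJ^2)^{1/2}\leq\sigma_n+\frac14D_{n-1}$.
Lemma~\ref{lem:inner} and Minkowski's inequality now give
\[
D_n\leq\tfrac15(D_{n-1}+\delta_n)+\delta_n\leq\tfrac12D_{n-1}+\tfrac65\sigma_n,
\qquad\text{so}\qquad
D_n^2\leq\tfrac12D_{n-1}^2+3\sigma_n^2 .
\]
Since $\sigma_n^2\leq(4/3)^{N-n}\tr(\Se)/M$ and $\sum_{i\geq0}(2/3)^i=3$, iterating proves Equation~\eqref{eq:error}.

\emph{Number of samples.}
Take
\[
\alpha=\tfrac18,\qquad
N=\big\lceil\log_2(2+2\iota_KD_0^2/\varepsilon^2)\big\rceil,\qquad
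M=1+\big\lfloor18\iota_K\tr(\Se)/\varepsilon^2\big\rfloor,
\]
and let $T,m,l_n$ be the smallest positive integers allowed by Equation~\eqref{eq:params}.
Equations~\eqref{eq:loss} and~\eqref{eq:error} give $\EB[\gL(\widehat\btheta_N)^2]\leq\varepsilon^2$.
Because $1-\sqrt\gamma\geq(1-\gamma)/2$,
\[
Tm\lesssim\frac1{\lmin(1-\gamma)}\Big(1+\frac{\varsigma^2}{1-\gamma}\Big),\qquad
\sum_{n=1}^Nl_n\leq4M+N\Big(1+\frac{72\varsigma^2}{\lmin(1-\gamma)^2}\Big).
\]
This proves Equation~\eqref{eq:samples}.
The thresholds for $T$ and $m$ in \cite{JPYZ25} are at most twice ours, so the same count holds for them.

\emph{Trace bound.}
By Equation~\eqref{eq:upper} and Lemma~\ref{lem:overlap},
\[
(\EB\norm{\be}^2)^{1/2}\leq2\norm{\btheta^\star}_\bJ+\sqrt K(1-\gamma)=\sqrt K(1-\gamma)\big(2\norm{\btheta^\star}_{V_1}+1\big).
\]
By Equation~\eqref{eq:lower}, $\tr(\Se)=\EB\norm{\bar\bA^{-1}\be}_\bJ^2\leq4\,\EB\norm{\be}^2/(\lmin(1-\gamma)^2)$.
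Combining the two bounds and multiplying by $\iota_K$ proves Equation~\eqref{eq:trace}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:w1}]
By Equation~\eqref{eq:loss}, it is enough to apply Theorem~\ref{thm:main} with $(1-\gamma)\varepsilon^2$ in place of $\varepsilon^2$.
With $\varsigma^2=2(1+\gamma)$, Equations~\eqref{eq:samples} and~\eqref{eq:trace} bound the number of samples by
\[
\gO\left(\frac1{(1-\gamma)^2\lmin}\left[\frac{\norm{\btheta^\star}_{V_1}^2+1}{\varepsilon^2}+\log\Big(2+\frac{\norm{\btheta_0-\btheta^\star}_{V_1}^2}{\varepsilon^2}\Big)\right]\right).
\]
For $\varepsilon\leq1$, this is of the stated order.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BDM17} M.~G. Bellemare, W.~Dabney, and R.~Munos, ``A distributional perspective on reinforcement learning,'' in \emph{ICML}, 2017.
\bibitem{BDR23} M.~G. Bellemare, W.~Dabney, and M.~Rowland, \emph{Distributional Reinforcement Learning}. MIT Press, 2023.
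\bibitem{Row24} M.~Rowland, L.~K. Wenliang, R.~Munos, C.~Lyle, Y.~Tang, and W.~Dabney, ``Near-minimax-optimal distributional reinforcement learning with a generative model,'' in \emph{NeurIPS}, 2024. arXiv:2402.07598.
\bibitem{PZZ24} Y.~Peng, L.~Zhang, and Z.~Zhang, ``Statistical efficiency of distributional temporal difference learning,'' in \emph{NeurIPS}, 2024.
\bibitem{PJZZ25} Y.~Peng, K.~Jin, L.~Zhang, and Z.~Zhang, ``A finite sample analysis of distributional TD learning with linear function approximation,'' arXiv:2502.14172, 2025.
\bibitem{JPYZ25} K.~Jin, Y.~Peng, J.~Yang, and Z.~Zhang, ``Accelerated distributional temporal difference learning with linear function approximation,'' arXiv:2511.12688, 2025.
\bibitem{LLP23} T.~Li, G.~Lan, and A.~Pananjady, ``Accelerated and instance-optimal policy evaluation with linear function approximation,'' \emph{SIAM Journal on Mathematics of Data Science}, vol.~5, 2023. arXiv:2112.13109.
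\bibitem{Oll18} Y.~Ollivier, ``Approximate temporal difference learning is a gradient descent for reversible policies,'' arXiv:1805.00869, 2018.
\bibitem{LO21} R.~Liu and A.~Olshevsky, ``Temporal difference learning as gradient splitting,'' in \emph{ICML}, 2021. arXiv:2010.14657.
\bibitem{MOP24} A.~Mustafin, A.~Olshevsky, and I.~Ch. Paschalidis, ``Closing the gap between SVRG and TD-SVRG with gradient splitting,'' \emph{Transactions on Machine Learning Research}, 2024. arXiv:2211.16237.
\bibitem{Row18} M.~Rowland, M.~G. Bellemare, W.~Dabney, R.~Munos, and Y.~W. Teh, ``An analysis of categorical distributional reinforcement learning,'' in \emph{AISTATS}, 2018. arXiv:1802.08163.
\bibitem{KH26} E.~C. Kaya and A.~Hashemi, ``A sharp finite-iteration theory for asynchronous categorical distributional temporal-difference learning,'' arXiv:2605.06866, 2026.
\bibitem{JZ13} R.~Johnson and T.~Zhang, ``Accelerating stochastic gradient descent using predictive variance reduction,'' in \emph{NeurIPS}, 2013.
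\bibitem{Kha21} K.~Khamaru, A.~Pananjady, F.~Ruan, M.~J. Wainwright, and M.~I. Jordan, ``Is temporal difference learning optimal? An instance-dependent analysis,'' \emph{SIAM Journal on Mathematics of Data Science}, vol.~3, 2021.
\bibitem{LS18} C.~Lakshminarayanan and C.~Szepesv\'ari, ``Linear stochastic approximation: How far does constant step-size and iterate averaging go?'' in \emph{AISTATS}, 2018.
\bibitem{KB26} Z.~Kobeissi and \'E.~Berthier, ``Fast and robust convergence rate for TD(0) with linear function approximation, universal learning steps and i.i.d. samples,'' arXiv:2606.05967, 2026.
\bibitem{KLL22} G.~Kotsalis, G.~Lan, and T.~Li, ``Simple and optimal methods for stochastic variational inequalities, I: Operator extrapolation,'' \emph{SIAM Journal on Optimization}, vol.~32, 2022. arXiv:2011.02987.
\bibitem{Pop80} L.~D. Popov, ``A modification of the Arrow--Hurwicz method for search of saddle points,'' \emph{Mathematical Notes}, vol.~28, 1980.
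\bibitem{HIMM19} Y.-G. Hsieh, F.~Iutzeler, J.~Malick, and P.~Mertikopoulos, ``On the convergence of single-call stochastic extra-gradient methods,'' in \emph{NeurIPS}, 2019. arXiv:1908.08465.
\end{thebibliography}
\end{document}
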